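# Short Proofs for Strategic Classification with a Finite Hypothesis Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lead result of Shao's thesis, obtained with Blum and Montasser, describes when a class of $n$ hypotheses can be learned from agents with unknown, personalized manipulations at a cost polylogarithmic in $n$, and when the cost is linear. We give a shorter proof of the whole result. The improper learner is analyzed through one symmetry of binomial coefficients. The four PAC lower bounds come from one counting lemma, with no divergences, smoothing, or reduction to bandits. Three of them improve from $\tilde\Omega(n/\varepsilon)$ to $\Omega(n/\varepsilon)$. Separately, we show that the $\log^2 n$ factor in the upper bound is necessary.

## 1 Introduction

A lender that announces an approval rule should expect applicants to adjust their records to meet it. The lender seldom knows how much adjustment an applicant can afford. It learns how she fared under the announced rule, but not how she would have fared under another, so it cannot even evaluate empirical risk.

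Chapter 2 of Shao's thesis [S], based on [SBM], determines the cost of this uncertainty under four kinds of feedback. The thesis consists of ten separate studies and names no single main theorem. We take its lead result as our target: the classification in Table 2.1, consisting of Theorems 2.1–2.9 and Corollary 2.1. We prove all of it without using any lemma of [S]. The other chapters are not treated.

The longest arguments in [S, Appendix A] are the analysis of an improper learner and three information-theoretic lower bounds. Two observations replace them.

- If the size of a random subset of $\{1,\dots,m\}$ has the harmonic distribution, so does its minimum. This gives the progress of the improper learner in one line for each label.
- Deleting one option from an agent's manipulation set changes her response only if she would have chosen it. Hence one response singles out at most one candidate target.

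**Related work.** Strategic classification was formulated by Hardt et al. [HMPW] and studied online by Dong et al. [DRSWW]. Bounds for manipulation graphs appear in [ABY, CMMS, AYZ]. From [SBM] we keep the version-space update, the use of random unions, and the union of two hypotheses as output. Theorems 1, 2 and 4 already had short proofs, which we essentially reproduce for completeness.

The closest later work is by Hutton, Melrod and Shao [HMS]. They prove an $\Omega(\min(n,\sqrt T))$ expected mistake bound when the graph is known and only manipulated features are seen. Their construction has a negative agent who reaches every singleton except the target, as does our Theorem 9. We know of no later proof of the PAC bounds considered here.

Running a learner in all candidate environments at once is a standard device, and [S] uses it for Theorems 2.3 and 2.5. Comparison with a null environment is familiar from bandit lower bounds [ACFS]. Our contribution to the lower bounds is a choice of instances and couplings for which these devices suffice in every setting.

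## 2 Model

**Strategic classification.** We identify a predictor with its positive region $f\subseteq\mathcal X$. The class $\mathcal H$ has $n\ge2$ members. An agent $(x,u,y)$ has a feature vector $x$, a hidden manipulation set $u\ni x$, and a label $y\in\{+,-\}$. The predictor *accepts* her, written $\hat y=+$, exactly when $u\cap f\ne\emptyset$. If $x\notin f$ and $u\cap f\neq\emptyset$, she moves to a point $\Delta\in u\cap f$. Otherwise $\Delta=x$.

Under *ball manipulations*, $u$ is the closed ball of a hidden radius $r$ around $x$ in a known metric $d$. We write the agent as $(x,r,y)$, and she moves to a nearest point of $f$. As in [S], distances $d(x,f)$ are attained, with $d(x,\emptyset)=\infty$. Thus $f$ accepts exactly when $d(x,f)\le r$.

Remaining ties are resolved by a linear order on $\mathcal X$. The order may be any fixed one, or may be drawn independently in each round. The latter includes the uniform tie-breaking used in the proofs of [S]. Coupled runs always share these orders.

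**Online learning.** In each round the learner sees a context $C$, deploys $f_t$, and then sees $y_t$, $\hat y_t$ and further feedback $F$. From most to least informative, the settings $(C,F)$ are
$$(x,\Delta),\qquad(\perp,(x,\Delta)),\qquad(\perp,\Delta),\qquad(\perp,\perp),$$
where $\perp$ reveals nothing. A sequence is *realizable* if some target in $\mathcal H$ never errs on it. We write $\mathrm{MB}_{C,F}$ for the optimal worst-case number of mistakes on such sequences.

**PAC learning.** Agents are drawn independently from a distribution on which some target has zero loss, where loss is the probability of error. We write $\mathrm{SC}_{C,F}(\varepsilon,\delta)$ for the number of rounds needed to produce an output of loss at most $\varepsilon$ with probability at least $1-\delta$. The output may be a distribution over predictors, whose loss is then the average loss.

A *proper* learner has output supported on $\mathcal H$. A *conservative* learner uses only its mistake rounds.

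## 3 Overview of Results

The question behind the classification is:

> **Which kinds of feedback allow a learner to do much better than trying the hypotheses one at a time?**

Trying them one at a time costs at most $n-1$ mistakes, or $O(\frac n\varepsilon\log\frac n\delta)$ samples (Lemma 1), in every setting. Theorem $k$ below corresponds to Theorem 2.$k$ of [S]. The table summarizes the results for constant $\delta$.

| Manipulation | Setting | Mistake bound | Sample complexity |
|---|---|---|---|
| ball | $(x,\Delta)$ | $\le\log_2n$ | $O(\log n\log\log n/\varepsilon)$ |
| ball | $(\perp,(x,\Delta))$ | $n-1$; expected mistakes $\le\sqrt{2T\ln n}$ | $O(\log^2n/\varepsilon)$; proper: $\Omega(n/\varepsilon)$ |
| ball | $(\perp,\Delta)$ | $n-1$ | conservative: $\Omega(n/\varepsilon)$ |
| ball | $(\perp,\perp)$ | $n-1$ | $\Omega(n/\varepsilon)$ |
| non-ball | all | $n-1$ | $\Omega(n/\varepsilon)$ |

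Upper bounds hold for all instances, and lower bounds for some instance of each size $n$. Radius zero also gives the classical lower bounds quoted in [S]: a class shattering $k=\lfloor\log_2n\rfloor\ge2$ points requires $k$ mistakes [L], and $\Omega(k/\varepsilon)$ samples for $\varepsilon\le1/8$ and $\delta\le1/100$ [EHKV].

Two statements of [S] must be read in the sense that their proofs establish. In Theorem 2.2, the output may use the context. In Theorem 2.3, the target may depend on the learner's coins. We prove both in that sense, and show that the stricter readings are false.

## 4 Ball Manipulations

All the algorithms start from $V_0=\mathcal H$ and use the update of [SBM].

**Update.** After a false positive, delete every $h$ with $d(x_t,h)\le d(x_t,f_t)$. After a false negative, delete every $h$ with $d(x_t,h)\ge d(x_t,f_t)$.

Each deleted hypothesis errs on the current agent, so the target survives. We rank the current version space by increasing distance from $x_t$, resolving ties in a fixed way. The hypotheses that err on a negative agent form an initial segment of this ranking. Those that err on a positive agent form a final segment.

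### 4.1 Setting $(x,\Delta)$: Features Seen in Advance

**Online learning.** Strategic Halving [SBM] deploys the hypothesis of rank $\lceil|V_{t-1}|/2\rceil$. Either kind of mistake deletes at least half of the version space, which proves the following.

**Theorem 1.** *For ball manipulations, $\mathrm{MB}_{x,\Delta}\le\log_2n$.*

**PAC learning.** Between mistakes, the algorithm follows a fixed rule: on seeing $x$, deploy the median hypothesis. Lemma 1 with $B=\lfloor\log_2n\rfloor$ therefore gives the next theorem.

**Theorem 2.** *For ball manipulations, $\mathrm{SC}_{x,\Delta}(\varepsilon,\delta)=O\big(\frac{\log n}{\varepsilon}\log\frac{\log 2n}{\delta}\big)$. The output is a rule that sees $x$ before choosing a hypothesis.*

Proposition 10 shows that an output that ignores $x$ cannot attain this bound.

### 4.2 Setting $(\perp,(x,\Delta))$: Features Seen Afterwards

#### 4.2.1 Online Learning

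**Theorem 3.** *There is a ball instance with $\mathrm{MB}_{\perp,(x,\Delta)}=n-1$ on which the following hold for every learner and horizon $T$.*

1. *For every outcome of the learner's coins, some realizable sequence forces $\min(T,n-1)$ mistakes.*
2. *Let $B\sim\mathrm{Bin}(T,\frac1{n+1})$. For each $m\le n$, some realizable sequence, fixed in advance, forces $m$ mistakes with probability at least $(1-\frac mn)\Pr(B\ge m)$. Some such sequence forces $\Omega(\min(T/n,n))$ expected mistakes.*

Theorem 2.3 of [S] asserts $\min\big(\frac{T}{5n\log(n/\delta)},n-1\big)$ mistakes with probability $1-\delta$. Its proof selects the target after the run, and part 1 implies that assertion.

For a sequence fixed in advance, the factor $1-m/n$ cannot be improved. A learner that tries the hypotheses in random order makes $m$ mistakes only if the target is not among its first $m$ choices.

**Theorem 4.** *Deploying a uniform member of $V_{t-1}$ in each round gives at most $\min(\sqrt{2T\ln n},\,n-1)$ expected mistakes.*

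The proofs are in Appendices B and C.

#### 4.2.2 PAC Learning

**Theorem 5.** *There is a ball instance on which, for $\varepsilon\le\frac1{3n}$, every proper learner in the setting $(\perp,(x,\Delta))$ needs at least $\frac{(1-\delta)n-1}{3\varepsilon}$ samples.*

The construction in [S] needs the same range of $\varepsilon$. The bound also holds in the less informative settings. Its proof is in Appendix D.

For the improper learner, let $H_m=1+\frac12+\dots+\frac1m$.

**Algorithm 1 (Harmonic Unions).** For $t=1,\dots,T$:

1. With $m=|V_{t-1}|$, draw $K\in[m]$ with $\Pr(K=k)=1/(kH_m)$.
2. Deploy the union of a uniformly random $K$-element subset of $V_{t-1}$.
3. Apply the update.

Output the uniform mixture of $R_1,\dots,R_T$, where $R_t$ is the distribution of the union of two independent uniform members of $V_{t-1}$.

**Theorem 6.** *For ball manipulations and $T\ge2H_n\ln(n/\delta)/\varepsilon$, the output of Algorithm 1 has loss at most $\varepsilon$ with probability at least $1-\delta$. A single union of two hypotheses with the same guarantee can be found with $O(\log^2(n/\delta)/\varepsilon)$ samples.*

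For $\delta\le1/2$, this implies the bound $O\big(\frac{\log^2n+\log(1/\delta)}{\varepsilon}\log\frac1\delta\big)$ of [S].

A union behaves like its nearest member. That member turns out to have rank $j$ with probability proportional to $1/j$, and a false positive at rank $j$ deletes at least $j$ hypotheses. The two factors cancel, so there is no need to distinguish scales. The proof is in Appendix E.

### 4.3 Settings $(\perp,\Delta)$ and $(\perp,\perp)$

**Online learning.** Theorem 3 applies to both settings, since they reveal less.

**PAC learning.** One construction proves both of the following theorems (Appendix F).

**Theorem 7.** *There is a ball instance on which, for $\varepsilon\le\frac1{15}$, every conservative learner in the setting $(\perp,\Delta)$ needs at least $\frac{(1-\delta)n-1}{6\varepsilon}$ samples.*

**Theorem 8.** *The same bound holds for every learner in the setting $(\perp,\perp)$.*

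## 5 Non-ball Manipulations

**Theorem 9.** *There is an instance on which, in all four settings, $\mathrm{MB}_{C,F}=n-1$ and $\mathrm{SC}_{C,F}(\varepsilon,\delta)\ge\frac{(1-\delta)n-1}{3\varepsilon}$ for $\varepsilon\le\frac16$.*

This includes Corollary 2.1 of [S]. Each hard distribution is supported on two agents. The proof is in Appendix G.

## 6 Discussion and Open Problems

The harmonic weights cost a factor $H_n$ beyond the classical sample complexity. This cost is unavoidable.

**Proposition 10.** *For large $n$, there is a ball instance with the following property for every $\varepsilon\le n^{-1/8}/48$. Even in the setting $(x,\Delta)$, a learner whose output does not use the context needs $\Omega(\log^2n/\varepsilon)$ samples to succeed with probability $1/8$.*

In this range of $\varepsilon$, Theorem 6 is therefore optimal for constant $\delta$, closing a gap in Table 2.1 of [S]. The proof, in Appendix H, is not used for Theorems 1–9.

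We do not settle the sample complexity of unrestricted learners in the setting $(\perp,\Delta)$, which [S] also leaves open.

## Appendix A: Technical Lemmas

### A.1 From mistakes to samples

The following conversion is standard [A].

**Lemma 1.** *Suppose a learner changes its rule only after mistakes and makes at most $B$ mistakes. Then $(B+1)N$ samples suffice for PAC learning, where $N=\lceil\frac1\varepsilon\ln\frac{B+1}\delta\rceil$.*

*Proof.* Output the first rule that survives $N$ consecutive agents. At most $B+1$ rules are tried. Each one of loss above $\varepsilon$ survives with probability at most $e^{-\varepsilon N}\le\delta/(B+1)$. ∎

### A.2 Shrinking the version space

**Lemma 2.** *Suppose $\mathbb E[|V_t|\mid\mathcal F_{t-1}]\le(1-g_t)|V_{t-1}|$ for a filtration to which $(V_t)$ is adapted, with $g_t$ determined by $\mathcal F_{t-1}$. Then $\mathbb E\exp(\sum_{t\le T}g_t)\le n$.*

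*Proof.* Since $1-g\le e^{-g}$, the process $|V_t|\exp(\sum_{s\le t}g_s)$ is a supermartingale. It starts at $n$, and $|V_T|\ge1$. ∎

### A.3 Counting exposed targets

Write $\mathcal H=\{h_1,\dots,h_n\}$ and assume the context is absent or constant. Let $D_0,\dots,D_n$ be distributions over agents. The reference distribution $D_0$ need not be realizable.

**Lemma 3.** *Suppose the following hold.*

- *(a) Under $D_i$, for $i\ge1$, the predictor $h_i$ has loss zero and every other predictor has loss at least $3\varepsilon$.*
- *(b) For each predictor $f$, its one-round observations $O_0,\dots,O_n$ under $D_0,\dots,D_n$ can be coupled so that $\mathbb E\,|\{i:O_i\ne O_0\}|\le\lambda$.*

*Then every $(\varepsilon,\delta)$-learner needs $T\ge((1-\delta)n-1)/\lambda$ rounds. For proper learners, (a) is needed only for predictors in $\mathcal H$.*

*Proof.* Say that the learner *guesses* $i$ if its output puts mass above $1/2$ on $h_i$. By (a), success under $D_i$ requires guessing $i$.

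Run copies $0,\dots,n$ of the learner with the same coins, copy $i$ against $D_i$. In each round, apply the coupling to the predictor of copy $0$, and call $i$ *exposed* if $O_i\neq O_0$. Until its first exposure, copy $i$ deploys that same predictor and receives $O_i$. Afterwards it continues with independent agents from $D_i$. Each copy thus has the correct law.

In expectation, at most $\lambda T$ indices are ever exposed. All other copies have the output of copy $0$, so at most one of them guesses correctly. Hence $(1-\delta)n\le1+\lambda T$. ∎

### A.4 One metric space

Theorems 3, 5, 7 and 8 use the same instance. The space consists of *leaves* $1,\dots,n$ and a *core* $\{z_A:A\subseteq[n]\}$. Distinct core points are at distance $2$, distinct leaves are at distance $4$, and
$$d(z_A,j)=\begin{cases}3&j\in A,\\4&j\notin A.\end{cases}$$
All nonzero distances lie in $[2,4]$, so $d$ is a metric. From $z_A$, radius $2$ reaches the core, radius $3$ also reaches the leaves in $A$, and radius $4$ reaches everything.

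Let $h_i=\{i\}$. Let $a_0=(z_\emptyset,4,+)$, an agent on which only the empty predictor errs.

## Appendix B: Proof of Theorem 3

World $0$ has the agents $a_0$ and $a_j=(z_{\{j\}},3,-)$ for $j\in[n]$. Every predictor errs on at least one of them. World $i\ge1$ is identical, except that $a_i$ has radius $2$. It is realized by $h_i$.

The observations in worlds $i$ and $0$ can differ only when $a_i$ is presented and the predictor errs on her in world $0$. Fix the coins, the tie-breaking orders, and the indices $j_1,\dots,j_T$ of the presented agents. Then:

> If the learner makes at least $m$ mistakes in world $0$, it also does so in at least $n-m$ of the worlds $1,\dots,n$.

Indeed, discard the indices presented at the first $m$ mistakes. Every remaining world agrees with world $0$ through the $m$-th mistake.

For part 1, choose each $j_t$ to force a mistake in world $0$, and take $m=\min(T,n-1)$.

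For part 2, choose the $j_t$ independently and uniformly from $\{0,\dots,n\}$, and the world uniformly from $[n]$. The number of mistakes in world $0$ stochastically dominates $B$. So the number $M$ in the chosen world satisfies
$$\Pr(M\ge m)\ge(1-m/n)\Pr(B\ge m).$$
Summing over $1\le m\le k=\lfloor n/2\rfloor$ gives
$$\mathbb EM\ge\tfrac12\mathbb E\min(B,k)\ge\tfrac k2\,\mathbb E\big[1-(1-\tfrac1k)^B\big]\ge\tfrac k2\big(1-e^{-T/(k(n+1))}\big)=\Omega(\min(T/n,n)).$$
In each case, averaging yields a fixed sequence. ∎

## Appendix C: Proof of Theorem 4

Each mistake deletes the deployed hypothesis, so there are at most $n-1$ mistakes.

Condition on the past and the current agent, and suppose $\kappa=p_tm$ of the $m$ surviving hypotheses err. Deploying the $j$-th of these, counted from their end of the ranking, deletes at least $j$ hypotheses. The expected fraction deleted is thus at least $m^{-2}\sum_{j\le\kappa}j\ge p_t^2/2$.

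Lemma 2 and Jensen's inequality give $\mathbb E\sum_tp_t^2\le2\ln n$. By Cauchy–Schwarz, the expected number of mistakes is $\mathbb E\sum_tp_t\le\sqrt{2T\ln n}$. ∎

## Appendix D: Proof of Theorem 5

Under $D_i$, the agent is $a_0$ with probability $1-3n\varepsilon$. Otherwise, draw $j\in[n]$ uniformly, put $x=z_{[n]\setminus\{j\}}$, and present $(x,d(x,i),+)$. Under $D_0$, this last radius is always $3$. Under $D_i$, the loss of $h_i$ is zero and that of every other hypothesis is $3\varepsilon$.

Use the same draws for all distributions. When $j$ is drawn, only the agent of $D_j$ differs from the reference agent. Her ball gains one point, the leaf $j$, which is strictly farther than every other point. Hence only $j$ can be exposed, and only if $f=\{j\}$. For a fixed $f$, this has probability at most $3\varepsilon$. Apply Lemma 3 with $\lambda=3\varepsilon$. ∎

## Appendix E: Proof of Theorem 6

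The next lemma is a form of the classical fact that the value $j$ is a left-to-right minimum of a random permutation with probability $1/j$. See [G] for background on records.

**Lemma 4.** *Let $\Pr(K=k)=1/(kH_m)$ for $k\in[m]$, and let $J$ be the minimum of a uniform $K$-subset of $[m]$. Then $\Pr(J=j)=1/(jH_m)$.*

*Proof.* Put $q(j\mid k)=\Pr(J=j\mid K=k)=\binom{m-j}{k-1}/\binom mk$. Then
$$\frac{q(j\mid k)}k=\frac{(m-j)!\,(m-k)!}{m!\,(m+1-j-k)!}$$
if $j+k\le m+1$, and the left side is zero otherwise. This is symmetric in $j$ and $k$. Therefore $\sum_kq(j\mid k)/k=\sum_kq(k\mid j)/j=1/j$. ∎

**One round.** Fix the past and the current agent, and suppose $\kappa=pm$ of the $m$ surviving hypotheses err. The distance from the agent to the deployed union is that of its first-ranked member. The rank $J$ of that member has the law in Lemma 4.

- *Negative agent.* The loss of $R_t$ is at most $2p$. If $J\le\kappa$, at least $J$ hypotheses are deleted. The expected fraction deleted is at least
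$$\sum_{j\le\kappa}\frac1{jH_m}\cdot\frac jm=\frac p{H_m}.$$
- *Positive agent.* The loss of $R_t$ is $p^2$. If $J>m-\kappa$, at least $m+1-J$ hypotheses are deleted. Every rank has probability at least $1/(mH_m)$, so the expected fraction deleted is at least
$$\sum_{s\le\kappa}\frac1{mH_m}\cdot\frac sm\ge\frac{p^2}{2H_m}.$$

**All rounds.** Let $L_t$ be the population loss of $R_t$. Averaging over the agent shows that Lemma 2 applies with $g_t=L_t/(2H_n)$. By Markov's inequality, with probability at least $1-\delta$,
$$\frac1T\sum_{t\le T}L_t\le\frac{2H_n\ln(n/\delta)}T\le\varepsilon.$$
The left side is the loss of the output.

**A single predictor.** We finish with standard validation. Draw $s=\lceil\log_2(1/\delta)\rceil$ candidates from a mixture of loss at most $\varepsilon$. With probability at least $1-\delta$, one of them has loss at most $2\varepsilon$.

Deploy each candidate on $N=\lceil\frac3{2\varepsilon}\ln\frac s\delta\rceil$ fresh agents, and return any that makes at most $4\varepsilon N$ mistakes. By Chernoff bounds, a candidate of loss at most $2\varepsilon$ fails this test with probability at most $e^{-2\varepsilon N/3}\le\delta/s$. A candidate of loss above $8\varepsilon$ passes with probability at most $e^{-\varepsilon N}\le\delta/s$.

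Overall, we obtain loss at most $8\varepsilon$ with probability at least $1-3\delta$. Rescaling $\varepsilon$ and $\delta$ gives the claim. ∎

## Appendix F: Proof of Theorems 7 and 8

Reveal $(y,\hat y)$ in every round, and also reveal $\Delta$ on mistakes. This includes everything that either kind of learner uses.

Under $D_i$, the agent is $a_0$ with probability $1-12\varepsilon$. Otherwise, draw independent fair bits $b_0,\dots,b_n$, put $A=\{j\in[n]:b_j=1\}$, and present $(z_A,3-b_i,-)$. This also defines $D_0$.

**Losses.** Let $i\ge1$. A negative agent never reaches $i$, so $h_i$ has loss zero. The empty predictor has loss $1-12\varepsilon\ge3\varepsilon$. A predictor meeting the core has loss $12\varepsilon$. A predictor containing a leaf $j\ne i$ errs on negative agents with $b_j=1$ and $b_i=0$, which have total probability $3\varepsilon$.

**Coupling.** Use the same label and bits for all distributions. Positive agents expose no index. If $f$ meets the core, all the negative agents end at the same core point, so again no index is exposed.

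If $f\subseteq[n]$, generate the agent of $D_i$ after overwriting $b_i$ with $b_0$. This preserves her law. When $b_0=1$, all the agents are correctly rejected and $\Delta$ is hidden. When $b_0=0$, the reference agent chooses from $A\cap f$, and the agent of $D_i$ chooses from $(A\cap f)\setminus\{i\}$. Only the leaf chosen by the reference agent can be exposed.

Lemma 3 applies with $\lambda=12\varepsilon\cdot\frac12=6\varepsilon$. ∎

## Appendix G: Proof of Theorem 9

It suffices to treat the setting $(x,\Delta)$. Let $\mathcal X=\{0,\dots,n\}$ and $h_i=\{i\}$ for $i\in[n]$. Under $D_i$, the agent is
$$(0,\mathcal X,+)\ \text{ with probability }1-3\varepsilon,\qquad(0,\mathcal X\setminus\{i\},-)\ \text{ with probability }3\varepsilon.$$
Under $D_0$, the negative agent is $(0,\mathcal X,-)$. The context is constant.

Under $D_i$, the hypothesis $h_i$ never errs. The empty predictor errs on the positive agent, and every other predictor errs on the negative agent. So (a) holds. If all distributions share the same label, only the leaf chosen by the reference negative agent can be exposed. Lemma 3 applies with $\lambda=3\varepsilon$.

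For the mistake bound, present the positive agent whenever $f_t$ is empty, and otherwise answer as the reference negative agent would. Every round is a mistake. After $n-1$ rounds, some leaf $i$ has never been chosen. All the answers are then those of agents realized by $h_i$. ∎

## Appendix H: Proof of Proposition 10

We give every scale the same contribution to the loss, as in the equal-revenue distribution from pricing, and apply the truncated second moment method.

**Construction.** Let $L=\lfloor\frac18\log_2n\rfloor$, $M=2^L$ and $c=6\varepsilon/L$. Modify the space of A.4 by taking the core to be $\{0,\dots,L\}^n$, with $d(z,j)=4-z_j/L$.

The agent's position $z$ has independent coordinates with $\Pr(z_j\ge l)=2^{-l}$ for $0\le l\le L$. Her type is drawn independently of $z$:

- With probability $1/2$, she is positive with radius $4$.
- With probability $c2^l$, for each $l\in[L]$, she is negative of level $l$. Under $D_i$, her radius is $4-l/L$ if $z_i<l$, and $2$ otherwise. Under $D_0$, it is always $4-l/L$.
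- Otherwise, she is negative with radius $2$.

The levels have total probability at most $2cM\le1/4$. Under $D_i$, the hypothesis $h_i$ has loss zero. The empty predictor and those meeting the core have loss $1/2$. A predictor containing a leaf $j\ne i$ has loss at least
$$\sum_{l=1}^Lc2^l\cdot2^{-l}(1-2^{-l})\ge cL/2=3\varepsilon.$$
As in Lemma 3, success requires guessing $i$.

**One round.** Given $z$ and $f$, the observation $\Delta$ adds no information about $i$ beyond $(y,\hat y)$. The law of $(y,\hat y)$ depends on $i$ only if $\emptyset\ne f\subseteq[n]$ and $a=\max_{j\in f}z_j\ge1$. In that case the probabilities $p_i$ of a false positive satisfy
$$c2^a\le p_0\le\tfrac14,\qquad0\le p_0-p_i\le2c\,2^{\min(a,z_i)}.$$
The $\chi^2$-divergence of this round from the reference is therefore
$$(p_0-p_i)^2\Big(\frac1{p_0}+\frac1{1/2-p_0}\Big)\le8c\,g_a(z_i),\qquad g_a(s):=2^{-a}4^{\min(a,s)}.$$
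Note that $g_a\le M$ and $\mathbb Eg_a(z_i)\le2^{-a}\sum_{l=0}^a2^l\le2$.

**All rounds.** Let $\Lambda_i$ be the likelihood ratio of the history under $D_i$ to that under $D_0$, frozen once it exceeds $M$. Before a round, put $w_i=\Lambda_i^2$ for unfrozen indices and $w_i=0$ for the others.

Given the past, each sum $\sum_iw_ig_a(z_i)$ has independent terms, mean at most $2\sum_iw_i$, and standard deviation at most $M^3\sqrt n$. Under $D_0$, the conditional expected increase of $\sum_i\Lambda_i^2$ is thus at most
$$8c\,\mathbb E_z\max_{a\in[L]}\sum_iw_ig_a(z_i)\le8c\Big(2\sum_iw_i+LM^3\sqrt n\Big)\le8c\Big(2\sum_i\Lambda_i^2+n\Big).$$
The quantity $\frac1n\sum_i\mathbb E_0\Lambda_i^2$ starts at $1$ and never decreases. It therefore grows by a factor of at most $1+24c$ per round.

After $T$ rounds, splitting according to whether $\Lambda_i$ is frozen gives
$$\Pr\nolimits_i(\text{guess }i)\le\mathbb E_0\Lambda_i^2/M+M\Pr\nolimits_0(\text{guess }i).$$
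Averaging over $i$ yields $\frac18\le e^{24cT}/M+M/n$. Since $M/n\le\frac1{16}$,
$$T\ge\frac{\ln(M/16)}{24c}=\Omega(\log^2n/\varepsilon).\qquad∎$$
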